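# Safe Learning of Generalized Nash Equilibria in Monotone Games with Unknown Convex Constraints: A Near-Optimal Rate under Noisy First-Order Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Players who learn an equilibrium by playing may overload a shared resource long before they converge. We show that this can be prevented at a logarithmic cost in the convergence rate, even when the shared constraints are unknown. We consider monotone games with compact convex action sets, Lipschitz costs, and finitely many convex Lipschitz coupled constraints. The players know one strictly feasible profile and bounds on the problem constants, and they communicate over a connected graph. At the profile they play, they receive bounded unbiased readings of cost subgradients, constraint values and constraint subgradients. We construct distributed dynamics whose actual play converges almost surely to a variational generalized Nash equilibrium. With probability at least $1-\alpha$, no constraint is violated in any round, and the profile recommended after $t$ rounds has Nikaido–Isoda gap $O(\log^4(2t/\alpha)/\sqrt t)$. The bound does not depend on the dimension of the decisions, and its exponent is optimal even without coupled constraints. If the constraints are known, feasibility holds for every realization of the noise.

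## 1. Introduction

In a generalized Nash equilibrium problem, self-interested players are coupled through their costs and through shared constraints, such as the capacity of a power line or an interference limit (Facchinei and Kanzow, 2010). When the model is known, an equilibrium can be computed before anyone acts, and infeasible intermediate iterates do no harm. When the model has to be learned, each query is an action in the real system, and an infeasible query is a real overload.

Distributed primal-dual and penalty methods generally enforce coupled constraints only in the limit. Examples include methods for deterministic games (Yi and Pavel, 2019), stochastic games (Yu et al., 2016; Franci and Grammatico, 2020; Tao et al., 2025), and payoff-based learning (Tatarenko and Kamgarpour, 2025). Huang and Hu (2022), whose paper is our starting point, combine a Krasnosel'skii–Mann iteration with least squares to learn equilibria of locally coupled network games with unknown cost parameters. They point out that their actual play does not converge and may violate the coupled constraints, and they leave both problems open.

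Feasibility in every round has been obtained in more restricted settings. Sachs et al. (2025) achieve it for a class of "benign" games with exact feedback. Hutchinson and Alizadeh (2025) achieve it in online convex optimization with exact constraint feedback. For noisy constraints, the results we know concern a single decision maker. Unknown linear constraints can be handled with $\tilde O(\varepsilon^{-2})$ measurements, with dimension-dependent constants (Usmanova et al., 2019). For smooth convex problems with unknown nonlinear constraints, the best dimension-free bounds we know are $\tilde O(\varepsilon^{-6})$ (Usmanova et al., 2024) and, for a single constraint, $\tilde O(\varepsilon^{-4})$ (Usmanova and Levy, 2025). If infeasible queries are allowed, $O(\varepsilon^{-2})$ suffice (Boob et al., 2023).

In this paper we close this gap up to logarithms, for any number of players. We assume a monotone game with Lipschitz costs and convex Lipschitz constraints, a known strictly feasible start, and bounded unbiased first-order readings. No smoothness, strong monotonicity or parametric model is needed. With high probability, $\tilde O(\varepsilon^{-2})$ rounds of play, all feasible, produce an $\varepsilon$-equilibrium. The actual play also converges almost surely (Theorem 6). Under our assumptions this solves both problems of Huang and Hu. To our knowledge the bound is new even for one player.

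The difficulty is that a stochastic method visits about $\varepsilon^{-2}$ profiles, and measuring the slack at one profile to accuracy $\varepsilon$ takes about $\varepsilon^{-2}$ readings. We reduce the amortized cost per profile to a polylogarithm in two steps.

* We measure *differences* of constraint values by integrating subgradient readings along chords between iterates. The chords are feasible by convexity, and a chord of length $R$ costs about $R^2/\varepsilon^2$ readings. Arranging the chords in a binary tree keeps the errors from accumulating.
* We apply a Krasnosel'skii–Mann relaxation at every node of the same tree. The energy dissipated by these relaxations is proportional to the sum of the squared chord lengths. That sum is therefore logarithmic, even in games where gradient play rotates.

Several ingredients have precedents. Binary-tree summation is used for private counting (Dwork et al., 2010), and Carmon et al. (2024) maintain linear functions along a trajectory at several scales. Relaxing a block of gradient steps to damp rotations is the Lookahead method (Chavdarova et al., 2021). Steps along subgradients of violated constraints go back to Polyak (1967), and tightening constraints to avoid violation appears in Mahdavi et al. (2012). Our outer loop is the recursive regularization of Allen-Zhu (2018), as developed for nonsmooth and minimax problems by Davis and Drusvyatskiy (2018) and Chen and Luo (2024). Our contribution is the chord estimator, its coupling with the nested relaxation, and the resulting guarantee.

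*Basic Notations:* Norms are Euclidean. $\mathrm{Pj}_S$ is the projection onto a closed convex set $S$, and $\partial$ is the convex subdifferential. For an integer $k\ge1$, $j(k)$ is the largest $j$ such that $2^j$ divides $k$, and $\pi(k)=k-2^{j(k)}$. Thus $\pi$ deletes the last nonzero binary digit of $k$. The notation $\tilde O$ hides logarithmic factors.

## 2. Preliminaries of Network Games with Unknown Coupled Constraints

### 2.1 Formulation of the Game

Player $i\in\{1,\dots,N\}$ chooses $x_i\in\mathcal X_i\subset\mathbb R^{d_i}$ and has expected cost $\mathbb J_i(x_i,x_{-i})$. Let $\mathcal X=\prod_i\mathcal X_i$. There are $m\ge1$ coupled constraints, and the feasible set is
$$\mathcal C=\{x\in\mathcal X: h_\ell(x)\le0,\ \ell=1,\dots,m\}.$$
The pseudo-gradient is $\mathbb F(x)=\prod_i\partial_{x_i}\mathbb J_i(x)$. The functions $\mathbb J_i$ and $h_\ell$ are unknown to the players.

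**Assumption 1** *(Objectives and Constraints).* Each $\mathcal X_i$ is nonempty, compact and convex, and $\mathcal X$ has diameter at most $D$. On an open convex neighborhood of $\mathcal X$, all $\mathbb J_i$ and $h_\ell$ are $G$-Lipschitz, $\mathbb J_i$ is convex in $x_i$, and $h_\ell$ is convex. On $\mathcal X$, the operator $\mathbb F$ is monotone and its elements have norm at most $G$.

**Assumption 2** *(Safe Start).* Each player knows its own block of a profile $x^\circ\in\mathcal X$ with $h_\ell(x^\circ)\le-\gamma$ for all $\ell$. The numbers $N$, $m$, $G\ge1$, $D\ge1$ and $\gamma\in(0,1]$ are known.

**Assumption 3** *(Readings).* When $x\in\mathcal X$ is played, the system returns $\hat f$ and $\hat h_\ell,\hat g_\ell$ for $\ell\le m$, each of norm at most $G$. Given the past and $x$,
$$\mathbb E\hat f\in\mathbb F(x),\qquad \mathbb E\hat h_\ell=h_\ell(x),\qquad \mathbb E\hat g_\ell\in\partial h_\ell(x).$$
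Player $i$ sees block $i$ of $\hat f$ and of each $\hat g_\ell$. It also sees a share of each $\hat h_\ell$, and the shares add up to $\hat h_\ell$.

**Assumption 4** *(Communication).* The players have a common clock and exchange one message per round with their neighbors in a fixed spanning tree of the network.

A sum of locally held numbers can therefore be made known to everyone within $2N$ rounds. Meanwhile the players repeat their last action. These rounds are counted in our bounds.

**Definition 1.** A profile $x^*\in\mathcal C$ is a *variational generalized Nash equilibrium* (v-GNE) if some $f\in\mathbb F(x^*)$ satisfies $\langle f,x^*-y\rangle\le0$ for all $y\in\mathcal C$. The *Nikaido–Isoda gap* is
$$\Psi(x)=\max_{y\in\mathcal C}\sum_i\big[\mathbb J_i(x_i,x_{-i})-\mathbb J_i(y_i,x_{-i})\big].$$

If $x\in\mathcal C$ and $\Psi(x)\le\varepsilon$, no player gains more than $\varepsilon$ by a feasible unilateral deviation. For $N=1$, $\Psi$ is the usual optimality gap. The function $\Psi$ is $2NG$-Lipschitz on $\mathcal X$.

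**Example 1** *(Locally coupled games).* In Huang and Hu (2022), the realized cost $J_i(x_i;s_i)$ depends on a noisy aggregate $s_i$ of the neighbors' decisions, with unknown weights. The player recovers $s_i$ from its cost. Since $s_i$ does not depend on $x_i$, a bounded subgradient of $J_i(\cdot\,;s_i)$ is a valid reading of block $i$ of $\mathbb F$. This remains true if the aggregate is nonlinear in its parameters. Their local and global constraints are known, so the constraint readings are exact. Assumption 3 also covers a resource constraint $\sum_i l_i(x_i)\le c$ with unknown convex load curves $l_i$, where each player measures its own load and marginal load with noise.

### 2.2 Regularization toward High Prices

We use the constants
$$\Lambda=\frac{3GD}{\gamma},\qquad B=D+\sqrt m(\Lambda+2)+1,\qquad \kappa=\frac{\gamma}{2D},$$
$$M=G(1+m+m\Lambda)+B,\qquad \rho=\frac{4M}{\kappa},\qquad \bar M=M+\rho mG .$$
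Attach a price $\lambda_\ell$ to each constraint, and write $z=(x,\lambda)\in\mathcal Z=\mathcal X\times[0,\Lambda]^m$. Define
$$\mathbb T(z)=\Big\{\Big(f+\sum_\ell\lambda_\ell g_\ell,\ -h(x)\Big): f\in\mathbb F(x),\ g_\ell\in\partial h_\ell(x)\Big\}.$$
For $\mu>0$ and a center $c$, let $z(\mu,c)$ be the unique $z\in\mathcal Z$ for which some $a\in\mathbb T(z)$ satisfies
$$\langle a+\mu(z-c),z-z'\rangle\le0\quad\text{for all }z'\in\mathcal Z. \tag{1}$$
Existence and uniqueness are checked in Appendix A.

Our basic center is $z^a=(x^\circ,(\Lambda+2)\mathbf 1)$. Its prices are deliberately too high, which pushes the regularized solutions into the feasible set. Note that $\mathcal Z$ has diameter at most $B$, and $\|z-z^a\|\le B-1$ on $\mathcal Z$. Call $z\in\mathcal Z$ *$\mu$-regular* if some $a\in\mathbb T(z)$ satisfies
$$\langle a+\mu(z-z^a),z-z'\rangle\le\mu\|z-z'\|\quad\text{for all }z'\in\mathcal Z. \tag{2}$$

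**Lemma 2.** *Suppose Assumptions 1 and 2 hold.*

*(i) If $0<\mu\le B^{-2}$, every $\mu$-regular point $(x,\lambda)$ satisfies $\max_\ell h_\ell(x)\le-\mu$ and $\Psi(x)\le B^2\mu$.*

*(ii) As $\mu\downarrow0$, $z(\mu,z^a)$ converges, and the $x$-part of its limit is a v-GNE.*

### 2.3 Nested Krasnosel'skii–Mann Iteration

Let $K=2^J$ with $J\ge1$, and put $\beta=1/(2J)$. Starting from $z_0\in\mathcal Z$, we take projected steps. At the end of each dyadic block of steps, the iterate is pulled slightly back toward the point where that block began.

> **Subroutine 1: Nested Relaxation** (step $k\le K$, direction $u_{k-1}$, step size $\eta$)
>
> 1. Set $y_k^0=\mathrm{Pj}_{\mathcal Z}(z_{k-1}-\eta u_{k-1})$.
> 2. For $j=1,\dots,j(k)$, set $y_k^j=(1-\beta)y_k^{j-1}+\beta z_{k-2^j}$.
> 3. Set $z_k=y_k^{j(k)}$.

Each player can carry out these operations on its own coordinates. The following inequality holds for arbitrary directions and is proved in Appendix A.

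**Theorem 3.** *There are weights $w_{s,k}\in[\frac12,1]$, depending only on $s,k,J$, with the following property. For $\bar z\in\mathcal Z$, put $\phi_s=2\eta\langle u_s,z_s-\bar z\rangle-\eta^2\|u_s\|^2$. Then for $1\le k\le K$,*
$$\|z_k-\bar z\|^2+\sum_{s<k}w_{s,k}\phi_s\le\|z_0-\bar z\|^2. \tag{3}$$
*Moreover,*
$$\frac1{4J}\sum_{\substack{2\le k\le K\\ k\text{ even}}}\|z_k-z_{\pi(k)}\|^2+\sum_{s<K}w_{s,K}\phi_s\le\|z_0-\bar z\|^2. \tag{4}$$

## 3. Constraint Learning Model

We now estimate $h$ along adaptively chosen profiles $x_0,\dots,x_{K-1}\in\mathcal X$. Fix an accuracy $\nu>0$ and a confidence parameter $L\ge1$, and let
$$A=16G^2L(J+1)^2/\nu^2. \tag{5}$$

> **Subroutine 2: Constraint Estimation** (returns an estimate $v_k$ of $h(x_k)$)
>
> * If $k=0$, play $x_0$ for $\lceil A\rceil$ rounds. Let $v_{0,\ell}$ be the average of the readings $\hat h_\ell$.
> * If $k\ge1$, put $\Delta=x_k-x_{\pi(k)}$ and $p=\lceil A\|\Delta\|^2\rceil$. Play $x_{\pi(k)}+(s/p)\Delta$ for $s=1,\dots,p$. Let $v_{k,\ell}$ be $v_{\pi(k),\ell}$ plus the average of the numbers $\langle\hat g_\ell,\Delta\rangle$. If $\Delta=0$, set $v_k=v_{\pi(k)}$.

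Both $\|\Delta\|^2$ and the averages are sums of locally held numbers. The next result is proved in Appendix B.

**Theorem 4.** *Suppose Assumptions 1 and 3 hold. With probability at least $1-2mKe^{-L}$, we have $|v_{k,\ell}-h_\ell(x_k)|\le\nu$ for all $k<K$ and all $\ell$. Every play lies in the convex hull of the profiles chosen so far. Apart from communication, the number of plays is at most*
$$K+A\Big(1+\sum_{k=1}^{K-1}\|x_k-x_{\pi(k)}\|^2\Big). \tag{6}$$

The sum in (6) is the reason for Subroutine 1. Consider a planar rotation regularized by $\mu$. Plain gradient play with a small step makes on the order of $1/\mu$ turns before it settles. The sum is then of order at least $1/\mu$, and accuracy $\nu\approx\mu$ would cost about $\mu^{-3}$ plays. Inequality (4) removes the extra factor.

## 4. Learning Dynamics and Convergence Analysis

Fix $\alpha\in(0,1)$. The dynamics runs in epochs $n=n_0,n_0+1,\dots$, where $n_0=\lceil2\log_2B\rceil$. In epoch $n$, set
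$$\mu=2^{-n},\qquad r=\frac1{2L},\qquad \eta=\frac{\mu r^4}{16B^2\bar M^2},\qquad \nu=\frac{\kappa\mu}{8G},\qquad b=\Big\lceil\frac{32m^2G^2L}{\kappa^2}\Big\rceil .$$
Let $K=2^J$ be the power of two satisfying
$$4B^2/r^2\le\eta\mu K<8B^2/r^2. \tag{7}$$
Here $L$ is the smallest integer $L\ge n$ for which the resulting $K$ satisfies
$$5m(n+1)Ke^{-L}\le\alpha2^{-n}. \tag{8}$$
We have $4^n\le K\le2^{13}B^4\bar M^2L^64^n$. Also, $m$ and $\bar M$ are bounded by polynomials in $B\le2^{n/2}$. Hence $L=O(n+\log(1/\alpha))$, and (8) gives $J\le2L$.

An epoch has stages $q=0,\dots,n$, with
$$\mu_q=2^q\mu,\qquad \eta_q=2^{-q}\eta,\qquad r_q=2^{-q}r .$$

> **Algorithm 3: Safe Distributed Learning of a v-GNE**
>
> Initialize $\hat z=(x^\circ,0)$ and recommend $x^\circ$. In each epoch $n$, set $c=z^a$ and run the following stage for $q=0,\dots,n$.
>
> 1. Set $z_0=\hat z$ and obtain $v_0$ from Subroutine 2.
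> 2. For $k=0,\dots,K-1$, writing $z_k=(x_k,\lambda_k)$:
>    * Form the alarm set $\mathcal A_k=\{\ell:v_{k,\ell}>-\mu+\nu\}$.
>    * Play $x_k$ for $b$ rounds, with average readings $\hat f_k,\hat h_k,\hat g_{k,\ell}$.
>    * Set $u_k=\Big(\hat f_k+\sum_\ell\lambda_{k,\ell}\hat g_{k,\ell}+\rho\sum_{\ell\in\mathcal A_k}\hat g_{k,\ell},\ -\hat h_k\Big)+\mu_q(z_k-c)$.
>    * Obtain $z_{k+1}$ from Subroutine 1 with step size $\eta_q$. If $k+1<K$, obtain $v_{k+1}$ from Subroutine 2.
> 3. Set $\hat z=\frac1K\sum_{k<K}z_k$, and then $c=(c+\hat z)/2$.
>
> At the end of the epoch, recommend the $x$-part of $\hat z$.

Every player keeps its own block and a copy of the prices and estimates. A stage needs at most $3K$ network-wide summations, each of at most $m$ numbers. No cost function or cost reading is transmitted.

Since $\mu_q\le1$ and $\|z_k-c\|\le B$, the direction $u_k$ has norm at most $M$ without its alarm term, and at most $\bar M$ with it.

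For a given stage, let $\bar z=(\bar x,\bar\lambda)=z(\mu_q,c)$ and $V_k=\|z_k-\bar z\|^2$. Let $\bar u_k$ be the conditional mean of $u_k$ given everything before its $b$ readings. Call the stage *successful* if the following hold.

* **(E1)** $|v_{k,\ell}-h_\ell(x_k)|\le\nu$ for all $k<K$ and all $\ell$.
* **(E2)** $\operatorname{dist}(\hat g_{k,\ell},\partial h_\ell(x_k))\le\kappa/(2m)$ for all $k<K$ and all $\ell$.
* **(E3)** For $1\le k\le K$,
$$\sum_{s<k}w_{s,k}\langle\bar u_s-u_s,z_s-\bar z\rangle\le\frac{\mu_q}2\sum_{s<k}w_{s,k}V_s+\frac{\bar M^2L}{\mu_q}.$$

Define the convex sets
$$\mathcal C_\mu=\{x\in\mathcal X:\max_\ell h_\ell(x)\le-\mu\},\qquad \mathcal S_\mu=\Big\{x\in\mathcal X:\operatorname{dist}(x,\mathcal C_\mu)\le\frac{\mu}{2G}\Big\}.$$
Because $\mu\le B^{-2}\le\gamma/2$ and each $h_\ell$ is $G$-Lipschitz,
$$x^\circ\in\mathcal C_\mu\subseteq\mathcal S_\mu\subseteq\mathcal C_{\mu/2}\subseteq\mathcal S_{\mu/2}\subseteq\mathcal C. \tag{9}$$

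**Theorem 5.** *Under Assumptions 1–3, every stage has the following properties.*

*(i) Given the past, it is successful with probability at least $1-5mKe^{-L}$.*

*(ii) If $x_0\in\mathcal S_\mu$ and (E1), (E2) hold, then all its plays and the $x$-part of its output lie in $\mathcal S_\mu$.*

*(iii) If it is successful, $\bar x\in\mathcal C_\mu$ and $\|z_0-\bar z\|\le2^{-q}B$, then*
$$\max_k\|z_k-\bar z\|\le\|z_0-\bar z\|+r_q,\qquad \|\hat z-\bar z\|\le r_q,\qquad \sum_{k=1}^K\|z_k-z_{\pi(k)}\|^2\le9JB^2 .$$

Combining the stages gives the main result. Let $x(t)$ be the profile played in round $t$, and let $\hat x(t)$ be the recommendation in force in that round.

**Theorem 6.** *Suppose Assumptions 1–4 hold and the players run Algorithm 3. Then $x(t)$ converges almost surely to a v-GNE. Moreover, with probability at least $1-\alpha$, the following hold simultaneously for all $t\ge1$.*

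*(i) $h_\ell(x(t))<0$ for every $\ell$.*

*(ii) $\hat x(t)\in\mathcal C$ and*
$$\Psi(\hat x(t))\le\frac{C\log^4(2t/\alpha)}{\sqrt t}.$$

*The constant $C$ is bounded by a polynomial in $N,m,G,D,1/\gamma$ and does not depend on the dimensions $d_i$.*

When the constraints are known, as in Huang and Hu (2022), feasibility no longer depends on chance.

**Corollary 7.** *Suppose in addition that the constraint readings are exact. Omit Subroutine 2 and use $v_k=h(x_k)$. Then Theorem 6 remains true, and (i) holds for every realization of the noise.*

In this case chord lengths are not needed, and the price of a locally coupled constraint has to be shared only within its neighborhood.

Finally, the exponent in Theorem 6 cannot be improved, and $\alpha$ cannot be zero when the constraints are noisy. Part (i) below is classical (Nemirovski and Yudin, 1983), and part (ii) is a similar two-point argument.

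**Proposition 8.** *Let $0<\varepsilon\le1/8$. Consider any algorithm that outputs $\hat x$ after $t$ rounds, on one-player instances satisfying Assumptions 1–3 with $G=1$, $D=2$ and $\gamma=1/4$. Infeasible plays are allowed.*

*(i) If $\mathbb P(\Psi(\hat x)\le\varepsilon)\ge3/4$ on every instance with $\mathcal C=\mathcal X$, then $t\ge1/(22\varepsilon^2)$.*

*(ii) If $\mathbb P(\hat x\notin\mathcal C)\le\alpha$ and $\mathbb P(\Psi(\hat x)\le\varepsilon)\ge1/2$ on every instance, then $t\ge\log(1/(4\alpha))/(22\varepsilon^2)$.*

Theorems 5 and 6 and Corollary 7 are proved in Appendix C, and Proposition 8 in Appendix D.

## 5. Conclusion and Future Directions

In Lipschitz monotone games with convex coupled constraints, a strictly feasible start and bounded first-order readings, keeping every play feasible does not change the optimal exponent of equilibrium learning. This holds even when the constraints are unknown and nonsmooth.

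Several questions remain. Our rate concerns the recommended profile, and for the individual plays we prove convergence without a rate. The constants and logarithmic powers are not optimized, and the right dependence on $m$ and $\gamma$ is open. The chord estimator needs subgradient readings of the constraints, so feedback consisting of values alone is not covered. It would also be useful to replace the network-wide computation of chord lengths by a local rule.

## Appendix

### A. The Regularized Problem and the Nested Iteration

For $g_\ell\in\partial h_\ell(x)$, $g'_\ell\in\partial h_\ell(x')$ and nonnegative prices, convexity gives
$$\langle\lambda_\ell g_\ell-\lambda'_\ell g'_\ell,x-x'\rangle\ge(\lambda_\ell-\lambda'_\ell)(h_\ell(x)-h_\ell(x')).$$
Hence $\mathbb T$ is monotone on $\mathcal Z$. By Assumption 1, it has a closed graph and nonempty, convex, uniformly bounded values. A variational inequality whose operator has these last properties has a solution on any nonempty compact convex set (Chan and Pang, 1982). So (1) has a solution, which is unique by strong monotonicity.

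**Proof of Lemma 2.** (i) Write $a=(f+\sum_\ell\lambda_\ell g_\ell,-h(x))$. By (2), for all $z'\in\mathcal Z$,
$$\langle a,z-z'\rangle\le\mu(\|z-z^a\|+1)\|z-z'\|\le\mu B^2 .$$
Take $z'=(y,0)$ and use $\langle g_\ell,x-y\rangle\ge h_\ell(x)-h_\ell(y)$. This gives
$$\langle f,x-y\rangle-\langle\lambda,h(y)\rangle\le\mu B^2\quad\text{for all }y\in\mathcal X. \tag{10}$$
For $y\in\mathcal C$ we get $\langle f,x-y\rangle\le\mu B^2$. Convexity of $\mathbb J_i$ in $x_i$ then yields $\Psi(x)\le\mu B^2$.

For $y=x^\circ$, (10) gives $\gamma\sum_\ell\lambda_\ell\le GD+1\le2GD$, so $\lambda_\ell<\Lambda$ for every $\ell$. We may therefore choose $z'$ in (2) by slightly increasing $\lambda_\ell$ alone. The result is
$$h_\ell(x)\le\mu(\lambda_\ell-\Lambda-2)+\mu\le-\mu .$$

(ii) Write $z^\mu=z(\mu,z^a)$. Since $\mathbb T$ is bounded and has a closed graph, every cluster point $z''$ of $z^\mu$ as $\mu\downarrow0$ solves (1) with $\mu=0$. Add the inequalities (1) for $z^\mu$ and $z''$, each tested at the other point. Monotonicity gives $\langle z^\mu-z^a,z^\mu-z''\rangle\le0$.

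For any two cluster points $z'$ and $z''$ we therefore have
$$\langle z'-z^a,z'-z''\rangle\le0,\qquad \langle z''-z^a,z''-z'\rangle\le0 .$$
Their sum gives $z'=z''$, so $z^\mu$ converges by compactness. Each $z^\mu$ is $\mu$-regular. Passing to the limit in (i) and (10), along a subsequence on which $f$ converges, shows that the limiting profile is a v-GNE. ∎

**Proof of Theorem 3.** Let $V(z)=\|z-\bar z\|^2$. A *block* is a pair $(k,j)$ with $1\le k\le K$ and $0\le j\le j(k)$. Define $Q(k,0)=0$ and, for $j\ge1$,
$$Q(k,j)=Q(k-2^{j-1},j-1)+Q(k,j-1)+\|y_k^j-z_{k-2^j}\|^2 .$$
We prove by induction on $j$ that
$$V(y_k^j)\le V(z_{k-2^j})-(1-\beta)^j\Big[\sum_{s=k-2^j}^{k-1}\phi_s+\beta Q(k,j)\Big]. \tag{11}$$
For $j=0$ this follows from nonexpansiveness of the projection.

Let $j\ge1$ and $k'=k-2^{j-1}$. Then $j(k')=j-1$, so $z_{k'}=y_{k'}^{j-1}$. Chaining (11) for the blocks $(k',j-1)$ and $(k,j-1)$ gives
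$$V(y_k^{j-1})\le V(z_{k-2^j})-(1-\beta)^{j-1}\Big[\sum_{s=k-2^j}^{k-1}\phi_s+\beta Q(k',j-1)+\beta Q(k,j-1)\Big].$$
The identity for the squared norm of a convex combination gives
$$V(y_k^j)=(1-\beta)V(y_k^{j-1})+\beta V(z_{k-2^j})-\frac{\beta}{1-\beta}\|y_k^j-z_{k-2^j}\|^2 .$$
Since $\beta/(1-\beta)\ge\beta(1-\beta)^j$, these two relations imply (11).

To obtain (3), apply (11) with $j=j(k)$ and drop $Q$. Repeat at $\pi(k),\pi(\pi(k)),\dots$ until index $0$ is reached. Each $s<k$ occurs once, with a weight $w_{s,k}=(1-\beta)^j\ge1-J\beta=\frac12$.

To obtain (4), apply (11) to the block $(K,J)$. The quantity $Q(K,J)$ contains $\|z_k-z_{\pi(k)}\|^2$ for every even $k$, and $\beta(1-\beta)^J\ge1/(4J)$. ∎

### B. Accuracy of the Constraint Estimator

**Proof of Theorem 4.** We use the Azuma–Hoeffding inequality in the following form. The average of $p$ adapted variables in $[-a,a]$ differs from the average of their conditional means by more than $a\sqrt{2L/p}$ with probability at most $2e^{-L}$. It applies conditionally to each call of Subroutine 2, because $p$ and $\Delta$ are fixed before the readings of that call.

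Fix $\ell$. For $k=0$, the error is at most $G\sqrt{2L/A}\le\nu/(J+1)$, except with probability $2e^{-L}$.

Let $k\ge1$ and $\Delta\ne0$. The function $\varphi(\theta)=h_\ell(x_{\pi(k)}+\theta\Delta)$ is convex and $G\|\Delta\|$-Lipschitz on $[0,1]$. The conditional mean $\sigma_s$ of the $s$th number $\langle\hat g_\ell,\Delta\rangle$ is a subgradient of $\varphi$ at $s/p$, and $|\sigma_s|\le G\|\Delta\|$. Therefore
$$\varphi\Big(\frac sp\Big)-\varphi\Big(\frac{s-1}p\Big)\le\frac{\sigma_s}p\quad(s\le p),\qquad \frac{\sigma_s}p\le\varphi\Big(\frac{s+1}p\Big)-\varphi\Big(\frac sp\Big)\quad(s<p).$$
Summing gives
$$0\le\frac1p\sum_{s=1}^p\sigma_s-\big(h_\ell(x_k)-h_\ell(x_{\pi(k)})\big)\le\frac{2G\|\Delta\|}p .$$
So, except with probability $2e^{-L}$, the estimated increment has error at most
$$G\|\Delta\|\Big(\sqrt{\frac{2L}p}+\frac2p\Big)\le4G\|\Delta\|\sqrt{\frac Lp}\le4G\sqrt{\frac LA}=\frac{\nu}{J+1}.$$

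Iterating $\pi$ takes any $k<K$ to $0$ in at most $J$ steps. The error of $v_{k,\ell}$ is thus a sum of at most $J+1$ such errors. A union bound over the $K$ calls and $m$ constraints proves the accuracy claim. The other two claims follow from the definition of the subroutine. ∎

### C. Feasibility and Convergence of the Learning Dynamics

**Proof of Theorem 5.** (i) By Theorem 4, (E1) fails with probability at most $2mKe^{-L}$.

For (E2) we use Pinelis (1994, Theorem 3.5). A sum of $b$ martingale differences of norm at most $a$ in a Hilbert space has norm above $a\sqrt{2bL}$ with probability at most $2e^{-L}$. Take $a=2G$. The average of the conditional means lies in the convex set $\partial h_\ell(x_k)$, and $2G\sqrt{2L/b}\le\kappa/(2m)$. Hence (E2) fails with probability at most $2mKe^{-L}$.

For (E3), note that $\bar z$ is determined at the start of the stage and that $|\langle u_s,z_s-\bar z\rangle|\le\bar M\sqrt{V_s}$. By Hoeffding's lemma, for fixed $k$ and $\theta>0$,
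$$\mathbb E\exp\Big(\theta\sum_{s<k}w_{s,k}\langle\bar u_s-u_s,z_s-\bar z\rangle-\frac{\theta^2\bar M^2}2\sum_{s<k}w_{s,k}^2V_s\Big)\le1 .$$
Take $\theta=\mu_q/\bar M^2$, and use $w_{s,k}^2\le w_{s,k}$ and Markov's inequality. A union bound over $k$ shows that (E3) fails with probability at most $Ke^{-L}$. The three bounds add up to at most $5mKe^{-L}$.

(ii) Under (E1), the alarms satisfy
$$h_\ell(x_k)>-\mu+2\nu\ \Longrightarrow\ \ell\in\mathcal A_k\ \Longrightarrow\ h_\ell(x_k)>-\mu. \tag{12}$$

For $x\in\mathcal X\setminus\mathcal C_\mu$, put $E(x)=\max_\ell h_\ell(x)+\mu>0$. Since $h_\ell(x^\circ)+\mu\le-\gamma/2$, the point $(1-\theta)x+\theta x^\circ$ with $\theta=E(x)/(E(x)+\gamma/2)$ lies in $\mathcal C_\mu$. Its distance from $x$ is at most $2DE(x)/\gamma$. Hence
$$E(x)\ge\kappa\operatorname{dist}(x,\mathcal C_\mu). \tag{13}$$

Suppose $x_0,\dots,x_k\in\mathcal S_\mu$. Let $y=\mathrm{Pj}_{\mathcal C_\mu}(x_k)$ and $d=\|x_k-y\|$. Let $u^x$ be the $x$-part of $u_k$, and put $x^+=\mathrm{Pj}_{\mathcal X}(x_k-\eta_qu^x)$. Since $B\ge G$, we have $\eta_q\bar M^2\le\mu/(4G)$. We show that $x^+\in\mathcal S_\mu$.

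If $d\le\mu/(4G)$, then $\|x^+-y\|\le d+\eta_q\bar M\le\mu/(2G)$.

If $d>\mu/(4G)$, then (13) gives $E(x_k)>2\nu$. By (12), a constraint attaining the maximum in $E(x_k)$ belongs to $\mathcal A_k$. For each $\ell\in\mathcal A_k$, convexity and (E2) give
$$\langle\hat g_{k,\ell},x_k-y\rangle\ge h_\ell(x_k)+\mu-\frac{\kappa d}{2m},$$
and $h_\ell(x_k)+\mu>0$ by (12). The sum over $\mathcal A_k$ is therefore at least $E(x_k)-\kappa d/2\ge\kappa d/2$. It follows that
$$\langle u^x,x_k-y\rangle\ge\rho\kappa d/2-Md=Md,$$
and so
$$\|x^+-y\|^2\le d^2-2\eta_qMd+\eta_q^2\bar M^2\le d^2 .$$

In both cases $x^+\in\mathcal S_\mu$. The next iterate $x_{k+1}$ is a convex combination of $x^+$ and earlier iterates, so it also lies in $\mathcal S_\mu$. By induction all iterates do. Every play, and the output, is a convex combination of iterates.

(iii) The alarm set is fixed before the $b$ readings, and $\mathbb F(x_s)$ and $\partial h_\ell(x_s)$ are closed and convex. Hence
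$$\bar u_s=a_s+\mu_q(z_s-c)+\rho\sum_{\ell\in\mathcal A_s}(g_{s,\ell},0)$$
for some $a_s\in\mathbb T(z_s)$ and $g_{s,\ell}\in\partial h_\ell(x_s)$. For $\ell\in\mathcal A_s$, (12) and $\bar x\in\mathcal C_\mu$ give
$$\langle g_{s,\ell},x_s-\bar x\rangle\ge h_\ell(x_s)-h_\ell(\bar x)\ge0 .$$
Together with monotonicity of $\mathbb T$ and (1), this yields $\langle\bar u_s,z_s-\bar z\rangle\ge\mu_qV_s$.

Apply Theorem 3 with step size $\eta_q$, and note that $\eta_q\mu_q=\eta\mu$. By (E3),
$$\sum_{s<k}w_{s,k}\phi_s\ge\eta\mu\sum_{s<k}w_{s,k}V_s-\frac{2\eta_q\bar M^2L}{\mu_q}-K\eta_q^2\bar M^2 .$$
The first subtracted term equals $4^{-q}r^3/(16B^2)$, which is at most $r_q^2/2$. By (7), the second is also at most $r_q^2/2$. Thus
$$\sum_{s<k}w_{s,k}\phi_s\ge\frac{\eta\mu}2\sum_{s<k}V_s-r_q^2 .$$

Inequality (3) now gives $V_k\le V_0+r_q^2$, which proves the first claim. Inequality (4) gives
$$\frac{\eta\mu}2\sum_{s<K}V_s+\frac1{4J}\sum_{k\text{ even}}\|z_k-z_{\pi(k)}\|^2\le V_0+r_q^2\le2\cdot4^{-q}B^2 .$$
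By Jensen's inequality and (7),
$$\|\hat z-\bar z\|^2\le\frac{4\cdot4^{-q}B^2}{\eta\mu K}\le r_q^2 .$$
In the last claim, the even indices contribute at most $8JB^2$. For odd $k$ we have $\pi(k)=k-1$ and $\|z_k-z_{k-1}\|\le\eta_q\bar M$. The odd indices therefore contribute at most $K\eta_q^2\bar M^2\le1$. ∎

**Proof of Theorem 6.** Call an epoch successful if all its stages are. By Theorem 5(i) and (8), epoch $n$ fails with probability at most $\alpha2^{-n}$. So all epochs succeed with probability at least $1-\alpha$. By the Borel–Cantelli lemma, almost surely all but finitely many succeed. Every epoch has finite length, because chords have length at most $D$.

*Feasibility.* Suppose all epochs succeed. The first epoch starts at $x^\circ\in\mathcal S_\mu$. By Theorem 5(ii), an epoch that starts in its set $\mathcal S_\mu$ plays only in that set and ends there. By (9), the next epoch then starts in $\mathcal S_{\mu/2}$. Since $h_\ell\le-\mu/2$ on $\mathcal S_\mu$, this proves (i) and the feasibility of the recommendations.

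*Accuracy within an epoch.* Consider a successful epoch $n$, with an arbitrary starting point in $\mathcal Z$. Let $c_q$, $\bar z_q$ and $\hat z_q$ be the center, exact solution and output of stage $q$. The update of the center gives
$$\mu_q(z-c_q)=\mu(z-z^a)+\sum_{p<q}\mu_p(z-\hat z_p). \tag{14}$$
We show by induction that Theorem 5(iii) applies to every stage. Assume that $\|\hat z_p-\bar z_p\|\le r_p$ for all $p<q$.

For $p<q$, add the inequalities (1) for $\bar z_p$ and $\bar z_{p+1}$, each tested at the other point. Monotonicity gives
$$2\|\bar z_{p+1}-\bar z_p\|^2\le\langle\hat z_p-\bar z_p,\bar z_{p+1}-\bar z_p\rangle .$$
So $\|\bar z_{p+1}-\bar z_p\|\le r_p/2$. Summing the geometric series,
$$\|\bar z_q-\bar z_p\|\le r_p,\qquad \|\bar z_q-\hat z_p\|\le2r_p\qquad(p<q). \tag{15}$$

At $z=\bar z_q$, the sum in (14) has norm at most $2q\mu r=q\mu/L\le\mu$. Hence $\bar z_q$ is $\mu$-regular, and Lemma 2(i) gives $\bar x_q\in\mathcal C_\mu$. The starting distance from $\bar z_q$ is at most $B$ if $q=0$, and at most $2r_{q-1}=4r_q\le2^{-q}B$ otherwise. So Theorem 5(iii) applies and gives $\|\hat z_q-\bar z_q\|\le r_q$, which completes the induction.

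At $q=n$ we have $r_n=\mu r$. By Lemma 2(i) and the Lipschitz continuity of $\Psi$, the profile $\hat x$ recommended at the end of the epoch satisfies
$$\Psi(\hat x)\le(B^2+NG)\,2^{-n}. \tag{16}$$

*Number of rounds.* By (6) and Theorem 5(iii), each stage of a successful epoch lasts at most
$$A(1+9JB^2)+K(b+1+6N)$$
rounds, including communication. Up to factors polynomial in $N,m,G,D,1/\gamma$, we have $A=O(L^34^n)$, $K=O(L^64^n)$, and $b,J,n=O(L)$. A successful epoch $n$ therefore lasts at most $C_1(n+\log(1/\alpha))^84^n$ rounds, with $C_1$ polynomial in the same quantities.

Suppose all epochs succeed and round $t$ lies in epoch $n+1$, where $n\ge n_0$. Then
$$4^n\le t\le C_2(n+\log(1/\alpha))^84^n .$$
Hence $2^{-n}\le C_3\log^4(2t/\alpha)/\sqrt t$, and (16) proves (ii). During the first epoch, $\sqrt t\le C_4\log^4(2/\alpha)$ and $\Psi(x^\circ)\le GD$, so (ii) holds after enlarging $C$.

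*Convergence of the actual play.* Suppose epochs $n-1$ and $n$ both succeed, and let $r'$ be the value of $r$ in epoch $n-1$. By (15) and the accuracy of the last output, epoch $n$ starts within $2r'$ of $z(2\mu,z^a)$. By Theorem 5(iii), its stage-$0$ iterates lie within
$$2r'+\|z(2\mu,z^a)-z(\mu,z^a)\|+r$$
of $\bar z_0=z(\mu,z^a)$. For $q\ge1$, the iterates lie within $5r_q$ of $\bar z_q$, and hence within $4r$ of $\bar z_0$.

Since $r\le1/(2n)$, Lemma 2(ii) shows that these bounds tend to zero. It also shows that $\bar z_0$ tends to a point whose $x$-part is a v-GNE. Every play is a convex combination of iterates of its stage. Thus $x(t)$ converges to that v-GNE whenever all but finitely many epochs succeed, which happens almost surely. ∎

**Proof of Corollary 7.** With exact constraint readings, (E1) and (E2) always hold. The feasibility argument uses only these two conditions, so it applies to every realization. The alarm set is now a function of $x_k$, so the analysis of (E3) and the rest of the proof are unchanged. ∎

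### D. Lower Bounds

**Proof of Proposition 8.** (i) Let $\mathcal X=[-1,1]$, $h\equiv-1$ and $\mathbb J(x)=\pm2\varepsilon x$. The cost readings are independent, take values in $\{-1,1\}$, and have mean $\pm2\varepsilon$. The other readings are exact.

Here $\Psi(x)=2\varepsilon(1\pm x)$, so the events $\{\Psi(\hat x)\le\varepsilon\}$ for the two signs are disjoint. The two laws of $\hat x$ are thus at total variation distance at least $1/2$. One reading has Kullback–Leibler divergence
$$2\varepsilon\log\frac{1+2\varepsilon}{1-2\varepsilon}\le11\varepsilon^2 .$$
Pinsker's inequality gives $11t\varepsilon^2\ge1/2$.

(ii) Let $\mathcal X=[0,1]$, $x^\circ=0$, $\mathbb J(x)=-x$ and $h(x)=x-c$. Subgradient readings are exact, and $\hat h=x-\zeta$ with independent $\zeta\sim\mathrm{Bernoulli}(c)$.

Consider the event $\{\hat x\ge\frac12-\varepsilon\}$. For $c=\frac12$ it has probability at least $\frac12$, because $\Psi(x)=\frac12-x$. For $c=\frac12-2\varepsilon$ it implies infeasibility, so it has probability at most $\alpha$. One reading has divergence $-\frac12\log(1-16\varepsilon^2)\le11\varepsilon^2$. The data-processing inequality gives
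$$11t\varepsilon^2\ge\tfrac12\log(1/\alpha)-\log2=\tfrac12\log\frac1{4\alpha}.\qquad∎$$
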